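# One Time Point per Curve: A Sampling Theorem for Directed Cyclic Graphs of Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy, Wong and Ni (2023) describe causal relations among $p$ random functions by a cyclic linear structural equation model acting on $K$-dimensional subspaces. Their identifiability theorem needs at least $K$ sampling locations on every curve. We ask what a coarser fixed grid identifies. For parameters in general position, it identifies exactly an invariant made of $p$ minimum cuts of the graph. As the grid is refined, this invariant passes from the transitive closure to the graph itself, up to cycle reversals. It also yields a sharp threshold $\theta(\mathcal G)$: if the loops are stable and the graph has no twin nodes or nested neighbourhoods, then $m<K$ locations per curve identify the graph if and only if $m/K>\theta(\mathcal G)$. For sufficiently dense random graphs, the threshold is asymptotically the edge density. For a directed cycle through at least $K+2$ curves, one noisy time point per curve suffices, even if the exogenous scores of a curve are dependent and the measurement errors have arbitrary laws.

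## 1 Introduction

**Motivation.** In the FENCE model of Roy et al. (2023), each curve has a $K$-dimensional part that carries all of its causal relations. The curves are recorded with noise on a finite grid. Assumption 6 of that paper requires enough locations on each curve to determine its $K$ causal coefficients. A longitudinal study with one or two scheduled visits will usually violate this.

The coefficients that a curve hides from the grid still act on its children, and through them on every curve downstream. With feedback, these may be all the curves in the system. Can measurements on other curves replace the missing sampling locations, and if so, how many locations does a given graph need?

**Challenges.** There are three obstacles. (i) With fewer than $K$ locations, the coefficient vector of a curve cannot be reconstructed, even without noise. (ii) The data do not say which curve an exogenous disturbance belongs to. A competing model may regroup the disturbances and tune its coefficients so that edges cancel. (iii) The scores of a non-Gaussian random function need not be independent in any basis, so independent component analysis need not apply.

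**Related work.** Acyclic models for functional data are studied by Lee and Li (2022), Zhou et al. (2023) and Yang et al. (2024). To our knowledge, this literature does not treat a fixed grid with fewer locations than causal coefficients.

For fully observed scalar variables, equivalent non-Gaussian models differ by cycle reversals (Lacerda et al., 2008; Drton et al., 2025). When the graph is known, Boushehrian et al. (2026) show that twin nodes are the obstruction to identifying the effects. For partially measured networks with a known graph and known inputs, Hendrickx et al. (2019) give criteria in terms of disjoint paths and cuts.

The closest results concern latent scalar variables with independent errors. Adams et al. (2021) characterize the acyclic models that are identified as the sparsest explanation of the data. Dai et al. (2026) use rank constraints to characterize when two graphs with cycles and latent variables generate the same set of distributions. If the scores are independent, each curve can be expanded into $K$ latent scalars, and our Theorem 2.1 can then be read as a closed-form counterpart of their criterion. Their theory does not cover dependent scores. Equality of sets of distributions also does not decide whether one given distribution has a finely tuned explanation on another graph. We treat both issues and determine the sampling threshold.

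**Contributions.**

1. We give a complete, polynomial-time computable description of what a coarse grid identifies about the graph (Theorem 2.1).
2. Above an explicit threshold, we show that no competing model is sparser at any node, and we identify the graph and the effects (Theorem 2.2). For graphs without sinks, this needs no independence of scores, parametric noise model or moment condition.
3. We prove that the threshold is sharp (Theorem 2.3) and compute it for several families of graphs (Proposition 3.1).

## 2 Model definition and causal identifiability

### 2.1 Notations

Let $\mathcal G$ be a directed graph on $[p]=\{1,\dots,p\}$, $p\ge2$, without self-loops. Write $d_\ell$ for the number of children of $\ell$, and call $\ell$ a *sink* if $d_\ell=0$. The sets $\mathrm{pa}[j]$ and $\mathrm{de}[j]$ consist of $j$ together with its parents and its descendants, respectively. For $I\subseteq[p]$, let $N[I]$ consist of $I$ and all children of its members. Put $\partial I=N[I]\setminus I$ and $N[\ell]=N[\{\ell\}]$.

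Distinct nodes $i,j$ are *twins* if $\mathrm{pa}[i]=\mathrm{pa}[j]$. The graph has *disjoint cycles* if no node lies on two simple directed cycles. Primes refer to a second graph or model.

### 2.2 Model framework

Fix $K\ge2$. Following Roy et al. (2023), write the $j$th curve as $Y_j=\sum_{k=1}^K\alpha_{jk}\phi_{jk}+\beta_j$, where the $\phi_{jk}$ are unknown and $\beta_j$ plays no causal role. The coefficients satisfy

$$\alpha_j=\sum_{\ell\ne j}B_{j\ell}\alpha_\ell+\epsilon_j,\qquad j\in[p],$$

and $\ell\to j$ is an edge exactly when the $K\times K$ block $B_{j\ell}$ is nonzero. We set $B_{jj}=0$ and require $W=\mathrm{Id}-B$ to be invertible.

Curve $j$ is observed at $m_j$ fixed locations $t_{ju}$, which gives

$$X_j=\Phi_j\alpha_j+\eta_j\in\mathbb R^{m_j},\qquad \Phi_j=(\phi_{jk}(t_{ju}))_{u,k}.$$

Here $\eta_j$ is the sum of the sampled values of $\beta_j$ and the measurement errors. We call $(m_j)$ the *design*, assume $1\le m_j\le K$, and write $m(I)=\sum_{j\in I}m_j$. With $C=\mathrm{diag}(\Phi_1,\dots,\Phi_p)$,

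$$X=\sum_{j=1}^pM_j\epsilon_j+\eta,\qquad M=(M_1,\dots,M_p)=CW^{-1}. \tag{1}$$

A *model* $\mathcal S$ consists of $B$, $\Phi=(\Phi_j)$ and the law of $(\epsilon,\eta)$. Two models with the same $K$ and design are *equivalent* if they give $X$ the same law.

A *change of basis* replaces $(B_{j\ell},\Phi_j,\epsilon_j)$ by $(R_j^{-1}B_{j\ell}R_\ell,\ \Phi_jR_j,\ R_j^{-1}\epsilon_j)$ for invertible matrices $R_j$. It turns $M_j$ into $M_jR_j$ and leaves $X$ and $\mathcal G$ unchanged.

### 2.3 Causal identifiability

**Assumption 1** (Causal sufficiency). *The vectors $\epsilon_1,\dots,\epsilon_p,\eta_1,\dots,\eta_p$ are mutually independent.*

We impose this on every model below.

**Assumption 2** (Non-Gaussianity). *For every $j$ and every $h\ne0$, the variable $h^\top\epsilon_j$ is neither Gaussian nor constant.*

By Cramér's theorem, this holds if the entries of $\epsilon_j$ are independent and non-Gaussian. It also allows dependent entries, as in a multivariate $t$ law.

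**Assumption 3** (Separation of signal and noise). *One of the following alternatives is adopted throughout.*

*(a) $m(\mathrm{de}[j])>K$ for every $j$.*

*(b) Every sink has $m_j\ge2$, and all models under comparison have Gaussian $\eta$ and independent entries in $\epsilon$.*

Alternative (a) counts locations downstream of a curve and puts no restriction on the laws of the $\eta_j$. Alternative (b) accommodates every graph.

Some such assumption is needed even when $m_j=K$. Take $\Phi_j=\mathrm{Id}$, an invertible $B_{21}$, and

$$X_1=\epsilon_1+\gamma+e_1,\qquad X_2=B_{21}\epsilon_1+\epsilon_2+e_2,$$

where $\gamma$ is a non-Gaussian contribution of $\beta_1$ and the $e_j$ are measurement errors. Treating $\gamma$ as exogenous and $\epsilon_2$ as non-causal turns $1\to2$ into $2\to1$. This is the leaf ambiguity of Zhang et al. (2017).

Lemma A.2 attaches to the law of $\epsilon_j$ a set of *anchor directions* that spans $\mathbb R^K$. For independent entries, these are the coordinate axes.

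**Assumption 4** (General position). *After some change of basis that makes the coordinate vectors anchor directions:*

*(i) any $m_j$ columns of $\Phi_j$ are linearly independent;*

*(ii) every submatrix of $\binom{W}{C}$ has the largest rank attainable by varying the blocks of $B$ on the edges of $\mathcal G$.*

Part (i) holds for almost every $\Phi$, also when all curves share one basis and grid. For independent scores and $m_j=1$, it says that no basis function vanishes at the sampling location. Given $\Phi$, part (ii) holds for almost every $B$. We call a model *regular* if it satisfies Assumptions 1–4.

**Assumption 5** (Stable loops). *For every simple cycle $i_1\to\dots\to i_r\to i_1$, the loop product $B_{i_1i_r}\cdots B_{i_3i_2}B_{i_2i_1}$ has spectral radius less than one.*

For disjoint cycles, this says that $B$ has spectral radius less than one. In general, it is a matrix version of the cycle-product condition of Rothenhäusler et al. (2015).

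**Definition 2.1** (Causal identifiability). A regular model with stable loops is *causally identifiable* if every equivalent regular model with stable loops has the same graph.

A disturbance arising in a set $I$ can reach the data through the locations on $I$ or through the coefficients of the nodes in $\partial I$. The number of these channels is

$$c(I)=K|\partial I|+m(I)=K|N[I]|-\sum_{j\in I}(K-m_j). \tag{2}$$

Among the sets containing $\ell$, let $I_\ell$ be the largest minimizer of $c$. It exists and can be found by one minimum-cut computation (Lemma A.1).

**Definition 2.2** (Cut equivalence). Graphs $\mathcal G$ and $\mathcal G'$ are *cut-equivalent* if there is a permutation $\pi$ of $[p]$ such that

$$I'_\ell=I_\ell\quad\text{and}\quad N'[I_\ell]=\pi(N[I_\ell])\qquad\text{for all }\ell.$$

**Theorem 2.1.** *(i) Equivalent regular models have cut-equivalent graphs.*

*(ii) Let $\mathcal G$ and $\mathcal G'$ be cut-equivalent, and fix noise laws such that Assumptions 1–3 hold on $\mathcal G$. For almost every $(B,\Phi)$ with graph $\mathcal G$, the resulting model is equivalent to a regular model with graph $\mathcal G'$.*

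The two extremes are easy to read off. If every $m_j=K$, then $N[I_\ell]=N[\ell]$, and cut equivalence is equivalence by cycle reversals. If $m([p])\le K$, then $I_\ell=N[I_\ell]=\mathrm{de}[\ell]$, so under alternative (b) exactly the ancestral relations are identified.

Say that the design *resolves* $\mathcal G$ if $m_j=K$ whenever $j\in I_\ell\setminus\{\ell\}$ for some $\ell$. By (2), the set $\{\ell\}$ then also minimizes $c$ among the sets containing $\ell$. In particular, a resolved graph without sinks satisfies Assumption 3(a), because $m(\mathrm{de}[\ell])=c(\mathrm{de}[\ell])\ge Kd_\ell+m_\ell$.

**Theorem 2.2.** *Let $\mathcal S$ be a regular model whose design resolves $\mathcal G$. Let $\mathcal S'$ be an equivalent model, not necessarily regular.*

*(i) We have $d'_\ell\ge d_\ell$ for every $\ell$, with equality if $\mathcal S'$ is regular.*

*(ii) Suppose that $\mathcal S'$ is regular or has no more edges than $\mathcal S$, and that both models have stable loops. If $\mathcal G$ has no twins or has disjoint cycles, then $\mathcal G'=\mathcal G$. If $\mathcal G$ has no twins, then $(B',\Phi')$ is obtained from $(B,\Phi)$ by a change of basis.*

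For a uniform design $m_j=m<K$, resolving $\mathcal G$ means that $I_\ell=\{\ell\}$ for all $\ell$. By (2), this is the inequality $m/K>\theta(\mathcal G)$, where

$$\theta(\mathcal G)=\max_{\ell\in I\subseteq[p],\ |I|\ge2}\ \frac{d_\ell-|\partial I|}{|I|-1}. \tag{3}$$

At most $|I|-1$ children of $\ell$ lie in $I$, so $\theta(\mathcal G)\le1$. Equality holds exactly when there are *nested neighbourhoods*, meaning $N[j]\subseteq N[\ell]$ for some $j\ne\ell$. An edge into a sink is an example. Thus, among graphs with an edge, only those with feedback can be resolved by a uniform design with $m<K$.

**Theorem 2.3.** *Let $m_j=m<K$ for all $j$, and let $\mathcal G$ have no twins and no nested neighbourhoods. Fix noise laws such that Assumptions 1–3 hold. For almost every $(B,\Phi)$ with graph $\mathcal G$ and stable loops, the model is causally identifiable if and only if*

$$m/K>\theta(\mathcal G).$$

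The proofs rest on two steps. First, any equivalent model must use the same columns in (1), although it may assign them to different curves. Second, an exact formula for the ranks of sets of columns compares the cuts of the two graphs. The converse statements follow from a dimension count. Sections A–D of the Supplementary Materials give the details.

## 3 Thresholds for families of graphs

**Proposition 3.1.**

*(i) Suppose that every node has $d\ge1$ children and that $\mathcal G$ stays strongly connected after deleting any set of fewer than $d$ nodes. Then $\theta(\mathcal G)=d/(p-1)$.*

*(ii) Suppose that $\mathcal G$ has no cycle of length at most $2K+2$ when directions are ignored, where two opposite edges count as a cycle. Then $\mathcal G$ is resolved by $K$ locations on each sink and one location on every other curve.*

*(iii) Include each directed edge independently with probability $q\le1/10$, where $pq/\log p\to\infty$. With probability tending to one, $\mathcal G$ has no twins and*

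$$\theta(\mathcal G)=\frac{\max_\ell d_\ell}{p-1}=(1+o(1))\,q.$$

The proof is in Section E.

**Cycles and rings.** By (i), one location per curve resolves a directed cycle exactly when $p\ge K+2$. For an example with overlapping cycles, place 64 curves on a ring and let each act on the next four. Then $\theta=4/63$, so one time point per curve resolves the graph for every $K\le15$.

**Random graphs.** Taking $I=[p]$ in (3) gives $\theta(\mathcal G)\ge\max_\ell d_\ell/(p-1)$ for every graph. This bound compares the $Kd_\ell$ unknowns in a column of $B$ with the $m(p-1)$ measurements on the other curves. Part (iii) shows that random graphs attain it exactly, although neither the graph nor the origin of the disturbances is known.

## 4 Discussion

The number of locations needed for causal identification is governed by the cuts of the graph and can be far smaller than the embedded dimension. Our results concern the population distribution, and we give no estimator or sample-size bound. Information that travels along long paths is attenuated, so the trade-off between locations and subjects deserves a quantitative study. Two further questions are how to treat unequal dimensions $K_j$, and how to find a resolving design with the fewest locations in total.

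---

# Supplementary Materials

## A Auxiliary results

Index the columns of $M$ and the rows of $W$ by $\Omega=[p]\times[K]$, and put $\Omega(I)=I\times[K]$. Let $L_j$ be the coordinate subspace of $\mathbb R^{m([p])}$ that belongs to curve $j$. We regard $\eta_j$ as a random element of $L_j$.

### A.1 Cuts

**Lemma A.1.** *(i) The set $I_\ell$ exists and can be found by a minimum-cut computation. If $j\in I_\ell$, then $I_j\subseteq I_\ell$.*

*(ii) The conditions on the graph in Assumption 3(a) and 3(b) are equivalent to $\min_{I\ne\emptyset}c(I)>K$ and $\min_{I\ne\emptyset}c(I)>1$, respectively. Both are preserved by cut equivalence.*

*Proof.* (i) Since $|N[I]|$ is the size of a union, (2) gives

$$c(I\cup J)+c(I\cap J)\le c(I)+c(J).$$

Hence the union of two minimizers containing $\ell$ is a minimizer. If $j\in I_\ell$, then $c(I_\ell\cap I_j)\ge c(I_j)$. Therefore $c(I_\ell\cup I_j)\le c(I_\ell)$, and $I_j\subseteq I_\ell$ by maximality.

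For the computation, use the construction of Picard (1976). Join a source to each $j\ne\ell$ with capacity $K-m_j$, and to $\ell$ with infinite capacity. Take a second copy of $[p]$, and join each $j$ to the copies of the nodes in $N[j]$ with infinite capacity. Join each copy to a terminal with capacity $K$. The cheapest cut that puts exactly the original nodes in $I\ni\ell$ on the source side has value $c(I)$ plus a constant. The minimum cut with largest source side gives $I_\ell$.

(ii) If $\partial I\ne\emptyset$, then $c(I)>K$. Otherwise $c(I)=m(I)$ and $I$ contains $\mathrm{de}[j]$ for each $j\in I$. Also $c(\mathrm{de}[j])=m(\mathrm{de}[j])$, which equals one only for a sink with $m_j=1$. This proves both equivalences. Finally, $\min_{I\neq\emptyset}c(I)=\min_\ell c(I_\ell)$, and $c(I_\ell)$ is invariant under cut equivalence by (2). ∎

### A.2 Anchor directions

For a random vector $\xi$ in $\mathbb R^n$, let $\psi_\xi$ be the continuous logarithm of its characteristic function near the origin, with $\psi_\xi(0)=0$. Say that a complex polynomial $f$ *annihilates* $\xi$ if $f(\nabla)\psi_\xi=0$ near the origin, in the sense of distributions. Let $Z(\xi)\subseteq\mathbb C^n$ be the common zero set of the homogeneous annihilators of positive degree. It is closed under multiplication by complex scalars. An *anchor direction* of $\xi$ is a nonzero vector $\operatorname{Re}\zeta$ with $\zeta\in Z(\xi)$.

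Eliminating summands of $\psi$ by difference or differential operators is the classical method of Kagan et al. (1973). Gutch and Theis (2012) prove a related uniqueness theorem for invertible mixtures of random vectors. We use Marcinkiewicz's theorem in the following form: a real random variable whose characteristic function is the exponential of a polynomial near the origin is Gaussian or constant (Kagan et al., 1973, Chapter 1).

**Lemma A.2.**

*(i) If $\psi_\xi$ is a finite sum $\sum_a\pm\psi_{\xi_a}$ near the origin, then $Z(\xi)\subseteq\bigcup_aZ(\xi_a)$.*

*(ii) If $\xi$ takes values in a subspace $U$, then $Z(\xi)\subseteq U+\mathrm iU$. If $\xi$ is Gaussian, then $Z(\xi)=\{0\}$.*

*(iii) If $A$ is an injective real matrix, then $AZ(\xi)\subseteq Z(A\xi)$.*

*(iv) If no $h^\top\xi$ with $h\ne0$ is Gaussian or constant, then the anchor directions of $\xi$ span $\mathbb R^n$.*

*Proof.* (i) If $\zeta$ lies outside the union, choose a homogeneous annihilator $f_a$ of each $\xi_a$, of positive degree, with $f_a(\zeta)\ne0$. Their product annihilates $\xi$ and does not vanish at $\zeta$.

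(ii) In the first case, the linear form $h^\top x$ annihilates $\xi$ for every $h\perp U$. In the second case, every cubic form does.

(iii) We have $\psi_{A\xi}=\psi_\xi\circ A^\top$, so

$$f(\nabla)\psi_{A\xi}=\big[(f\circ A)(\nabla)\psi_\xi\big]\circ A^\top.$$

In suitable coordinates the surjection $A^\top$ is a coordinate projection. Hence if $f$ annihilates $A\xi$, then $f\circ A$ annihilates $\xi$. For homogeneous $f$ of positive degree, this gives $f(A\zeta)=0$ on $Z(\xi)$.

(iv) Otherwise some real $h\ne0$ is orthogonal to all real parts of points of $Z(\xi)$, and hence to all imaginary parts. Then $h^\top x$ vanishes on $Z(\xi)$. By the Nullstellensatz, some power $(h^\top x)^r$ lies in the ideal generated by the homogeneous annihilators, and so annihilates $\xi$.

Near the origin, the mollifications of $\psi_\xi$ are therefore polynomials of degree less than $r$ along the line $\mathbb Rh$. So is their uniform limit $s\mapsto\psi_\xi(sh)$. Marcinkiewicz's theorem makes $h^\top\xi$ Gaussian or constant, a contradiction. ∎

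If the entries of $\xi$ are independent, (i) and (ii) confine the anchor directions to the coordinate axes. The change of basis in Assumption 4 then preserves independence of the entries.

### A.3 A rank identity

For $F\subseteq\Omega$ and $I\subseteq[p]$, let $r(F,I)$ be the dimension of the space spanned by the columns of $M$ in $F$ and the spaces $L_j$, $j\in I$. Define

$$\mathcal T(F,I)=\{a\in\mathbb R^{pK}:\ (Wa)_z=0\text{ for }z\notin F,\quad \Phi_ja_j=0\text{ for }j\notin I\}.$$

Let $J(F,I)$ be the set of nodes $j$ such that $a_j\ne0$ for some $a\in\mathcal T(F,I)$. This set plays the role of the underdetermined part in the decomposition of Dulmage and Mendelsohn (1958).

**Lemma A.3.** *Suppose that parts (i) and (ii) of Assumption 4 hold in the current basis. With $J=J(F,I)$,*

$$r(F,I)=|F|+m(I)-\dim\mathcal T(F,I)=c(J)+m(I\setminus J)+\big|F\setminus\Omega(N[J])\big|. \tag{4}$$

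*Proof.* Since $MW=C$, the map $a\mapsto Wa$ identifies $\mathcal T=\mathcal T(F,I)$ with the space of vectors $w$ supported on $F$ such that $Mw\in\sum_{j\in I}L_j$. This gives the first equality.

Let $A$ be the submatrix of $\binom WC$ with columns $\Omega(J)$, the rows of $W$ in $\Omega(N[J])\setminus F$, and the rows of $C$ that belong to $J\setminus I$. The other constraints defining $\mathcal T$ vanish on these columns, so $\ker A$ is identified with $\mathcal T$. If $A$ has full row rank, then

$$\dim\mathcal T=K|J|-|\Omega(N[J])\setminus F|-m(J\setminus I),$$

which gives the second equality. It remains to show that $y^\top A=0$ implies $y=0$.

Suppose that $Aa=0$ and $y^\top Ha\ne0$ for some matrix $H$. Then $\operatorname{rank}(A+sH)>\operatorname{rank}A$ for small $s\ne0$. Indeed, in bases where $A=\mathrm{diag}(\mathrm{Id},0)$, the Schur complement is $sH_{22}+O(s^2)$ with $H_{22}\ne0$.

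Now let $(v,k)$ index a row of $W$ retained in $A$, where $v$ has a parent $j\in J$. Choose $a\in\mathcal T$ and $k'$ with $a_{jk'}\ne0$, and let $H$ perturb only entry $(k,k')$ of $B_{vj}$. By Assumption 4(ii) the rank cannot increase, so $y_{(v,k)}=0$. In particular, $y$ vanishes on the rows of all nodes in $\partial J$.

Every other retained row $(v,k)$ of $W$ is the coordinate functional $a\mapsto a_{vk}$. For $v\in J$, let $D_v$ be the set of $k$ with $y_{(v,k)}\ne0$. Then $a_{vk}=0$ for all $a\in\mathcal T$ and $k\in D_v$. Block $v$ of $y^\top A=0$ reads

$$\sum_{k\in D_v}y_{(v,k)}e_k^\top+\tilde y_v^\top\Phi_v=0,$$

where $e_k$ is the $k$th coordinate vector and $\tilde y_v$ is the part of $y$ on the rows $\Phi_v$. We set $\tilde y_v=0$ if $v\in I$.

If $v\notin I$, choose $a\in\mathcal T$ with $a_v\ne0$. Since $\Phi_va_v=0$, Assumption 4(i) shows that $a_v$ has more than $m_v$ nonzero entries, all outside $D_v$. The row vector $\tilde y_v^\top\Phi_v$ vanishes at these entries, so $\tilde y_v=0$, again by Assumption 4(i). In both cases the display forces $D_v=\emptyset$. Hence $y=0$. ∎

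### A.4 Comparing equivalent models

**Lemma A.4.** *Let $\mathcal S$ be regular, written in the basis of Assumption 4, and let $\mathcal S'$ be equivalent to it.*

*(i) After a change of basis in $\mathcal S'$, we have $M'=MP$ for a permutation matrix $P$.*

*(ii) Let $\Gamma_i\subseteq\Omega$ index the columns of $M$ that form $M'_i$, and put $T=W^{-1}PW'$. For $I\subseteq[p]$, let $F=\bigcup_{i\in N'[I]}\Gamma_i$ and $J=J(F,I)$. Then the columns of $T$ in the blocks $\ell\in I$ belong to $\mathcal T(F,I)$, and*

$$I\subseteq J,\qquad c(J)+\big|F\setminus\Omega(N[J])\big|\le c'(I). \tag{5}$$

*Proof.* **Step 1.** We prove (i). By (4), $r(F,I)\ge\min_{J\ne\emptyset}c(J)$ whenever $\mathcal T(F,I)\ne\{0\}$. We combine this with Lemma A.1(ii).

**Case 1: alternative (a).** Any $K+1$ columns of $M$ are linearly independent. Otherwise they would give $\mathcal T(F,\emptyset)\ne\{0\}$ and $r(F,\emptyset)\le K$. Likewise, no column $z$ lies in any $L_i$, since that would give $\mathcal T(\{z\},\{i\})\ne\{0\}$ and $r(\{z\},\{i\})=m_i\le K$.

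Fix $(j,k)\in\Omega$, and write $e_k=\operatorname{Re}\zeta$ with $\zeta\in Z(\epsilon_j)$. Since $M_j$ is injective, Lemma A.2(iii) gives $M_j\zeta\in Z(M_j\epsilon_j)$. Equivalence and Assumption 1 give

$$\psi_{M_j\epsilon_j}=\sum_i\psi_{M'_i\epsilon'_i}-\sum_{i\ne j}\psi_{M_i\epsilon_i}+\sum_i\psi_{\eta'_i}-\sum_i\psi_{\eta_i}.$$

By Lemma A.2(i) and (ii), the column $M_je_k$ lies in the range of some $M'_i$, in the range of some $M_i$ with $i\ne j$, or in some $L_i$. The previous paragraph excludes the last two possibilities.

Assign each column of $M$ to one $M'_i$ whose range contains it. Each range has dimension at most $K$, so it receives at most $K$ columns. There are $pK$ columns, so each range receives exactly $K$, and these form a basis of it. A change of basis makes them the columns of $M'_i$.

**Case 2: alternative (b).** The same rank bound shows that any two columns of $M$ are linearly independent. Apply Lemma A.2 as above, now to the independent summands $(M_je_k)\epsilon_{jk}$ and their counterparts in $\mathcal S'$. The Gaussian vectors $\eta$ and $\eta'$ contribute only $\{0\}$. Hence each column of $M$ is proportional to a column of $M'$. Distinct columns of $M$ need distinct columns of $M'$, so this is a bijection, and rescaling gives $M'=MP$.

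**Step 2.** We prove (ii). The matrix $T$ is invertible, and

$$WT=PW',\qquad CT=MPW'=M'W'=C'. \tag{6}$$

The first identity shows that column block $\ell$ of $WT$ is supported on $\bigcup_{i\in N'[\ell]}\Gamma_i$. The second shows that $\Phi_jT_{j\ell}=0$ for $j\ne\ell$. So the columns of $T$ in the blocks $\ell\in I$ lie in $\mathcal T(F,I)$, which therefore has dimension at least $K|I|$.

Row block $\ell$ of $CT$ is nonzero, because $\Phi_\ell\ne0$ and $T$ is invertible. Its off-diagonal blocks vanish, so $T_{\ell\ell}\ne0$. Thus $I\subseteq J$. Finally, (4) gives

$$c(J)+|F\setminus\Omega(N[J])|\le K|N'[I]|+m(I)-K|I|=c'(I).\qquad∎$$

## B Proof of Theorem 2.1

**Step 1.** We prove (i). Apply (5) with $I=I'_\ell$. Since $\ell\in J$,

$$c(I_\ell)\le c(J)\le c'(I'_\ell).$$

Exchanging the two models gives the reverse inequality between the outer terms, so equality holds throughout. Thus $J$ is a minimizer and $I'_\ell\subseteq J\subseteq I_\ell$. By symmetry, $I'_\ell=J=I_\ell$.

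Equality in (5) gives $F\subseteq\Omega(N[I_\ell])$. Also $c(I_\ell)=c'(I_\ell)$ gives $|N[I_\ell]|=|N'[I_\ell]|$. Therefore

$$\bigcup_{i\in N'[I_\ell]}\Gamma_i=\Omega(N[I_\ell])\qquad\text{for all }\ell. \tag{7}$$

The matrix with entries $n_{iv}=|\Gamma_i\cap\Omega(\{v\})|$ has all row and column sums equal to $K$. By Hall's theorem, some permutation $\pi$ has $n_{\pi(v)v}>0$ for all $v$. Applying (7) to an element of $\Gamma_{\pi(v)}\cap\Omega(\{v\})$ shows that $v\in N[I_\ell]$ if and only if $\pi(v)\in N'[I_\ell]$. This proves (i).

**Step 2.** For (ii), we first enlarge the zero pattern of $\binom WC$ without changing the Zariski closure of the set of matrices $M$. The enlargement is modelled on the maximal presentation of a transversal matroid (Bondy, 1972).

Consider complex matrices $A=\binom UV$ of the same shape as $\binom WC$. Given sets $P_\ell,Q_\ell\subseteq[p]$, require $U_{j\ell}=0$ for $j\notin P_\ell$ and $V_{j\ell}=0$ for $j\notin Q_\ell$. We use two such linear spaces:

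$$\mathcal A:\ (P_\ell,Q_\ell)=(N[\ell],\{\ell\}),\qquad\qquad\bar{\mathcal A}:\ (P_\ell,Q_\ell)=(N[I_\ell],I_\ell).$$

Put $\mu(A)=VU^{-1}$ where $U$ is invertible. Let $\mathcal Y\subseteq\bar{\mathcal Y}$ be the Zariski closures of $\mu(\mathcal A)$ and $\mu(\bar{\mathcal A})$. Each is irreducible, with dimension equal to the largest rank of the differential

$$d\mu=(dV-\mu(A)\,dU)\,U^{-1}.$$

The columns of $A$ vary independently. Hence this rank is $K\sum_\ell r_\ell$, where $r_\ell$ is the dimension spanned by the columns $\Omega(P_\ell)$ of $\mu(A)$ and the spaces $L_j$, $j\in Q_\ell$.

On $\mathcal A$, evaluate at a point $\binom WC$ in general position. Every vector supported on block $\ell$ belongs to $\mathcal T(\Omega(N[\ell]),\{\ell\})$. The set $J$ in (4) therefore contains $\ell$, and $r_\ell\ge c(I_\ell)$.

On $\bar{\mathcal A}$, the space defining $r_\ell$ has $K|N[I_\ell]|+m(I_\ell)$ generators. By Lemma A.1(i), the columns of the identity $\mu(A)U-V=0$ in the blocks $j\in I_\ell$ are relations among these generators. They are linearly independent because $U$ is invertible. There are $K|I_\ell|$ of them, so $r_\ell\le c(I_\ell)$ at every point.

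It follows that $\dim\bar{\mathcal Y}\le\dim\mathcal Y$, and hence $\mathcal Y=\bar{\mathcal Y}$.

**Step 3.** Let $\Pi$ be the block permutation matrix that sends block $j$ to block $\pi(j)$. Cut equivalence says that $\binom UV\mapsto\binom{\Pi U}V$ maps $\bar{\mathcal A}$ onto $\bar{\mathcal A}'$. Step 2, applied to both graphs, gives $\mathcal Y'=\mathcal Y\,\Pi^{-1}$.

If the diagonal blocks of $U'$ are invertible, a matrix $A'\in\mathcal A'$ can be normalized to the form $\binom{W'}{C'}$ by a block-diagonal right factor. This does not change $\mu(A')$. Call $A'$ *good* if it can be normalized and if every minor of $\binom{W'}{C'}$ that is a nonzero polynomial in $(B',\Phi')$ takes a nonzero value. The good matrices form a nonempty Zariski-open subset of $\mathcal A'$.

By Chevalley's theorem, their image under $\mu$ contains a dense Zariski-open subset of $\mathcal Y'$. The map $(B,\Phi)\mapsto M$ has dense image in $\mathcal Y$. So for all real $(B,\Phi)$ outside a proper algebraic subset, the linear space

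$$\{A'\in\mathcal A':\ V'=M\Pi^{-1}U'\} \tag{8}$$

contains a good point. This space is defined by real equations, so good points are dense among its real points. Normalizing a real good point gives real $(B',\Phi')$ with graph $\mathcal G'$ and $M'=M\Pi^{-1}$.

We may work from the outset in bases of anchor directions, since a fixed change of basis preserves null sets. Set $\epsilon'=\Pi\epsilon$ and $\eta'=\eta$. Then $X'=X$. Assumptions 1 and 2 are inherited, Assumption 3 holds by Lemma A.1(ii), and Assumption 4 holds because $A'$ is good. ∎

## C Proof of Theorem 2.2

**Step 1.** We prove (i). Apply (5) with $I=\{\ell\}$. Since the design resolves $\mathcal G$,

$$Kd_\ell+m_\ell=c(I_\ell)\le c(J)\le c'(\{\ell\})=Kd'_\ell+m_\ell. \tag{9}$$

Thus $d'_\ell\ge d_\ell$. If $\mathcal S'$ is regular, then $I'_\ell=I_\ell$ by Theorem 2.1. The design then resolves $\mathcal G'$ too, and the reverse inequality follows.

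**Step 2.** Under the hypotheses of (ii), equality holds in (9) for every $\ell$. Hence $J$ is a minimizer and $J\subseteq I_\ell$. A node $j\in J\setminus\{\ell\}$ would have $\Phi_ja_j=0$ for some $a_j\ne0$, and therefore $m_j<K$. The design excludes this, so $J=\{\ell\}$. By Lemma A.4(ii), $T$ is block diagonal.

Equality in (5), together with $d'_\ell=d_\ell$, also gives

$$\bigcup_{i\in N'[\ell]}\Gamma_i=\Omega(N[\ell])\qquad\text{for all }\ell.$$

With $n_{iv}$ as in Section B, it follows that

$$n_{iv}>0\quad\Longrightarrow\quad\mathrm{pa}'[i]=\mathrm{pa}[v]. \tag{10}$$

In particular, if $n_{iv}>0$ and $i\ne v$, then $i\to v$ is an edge of $\mathcal G$. All row and column sums of $(n_{iv})$ equal $K$. Its off-diagonal entries therefore form a circulation on $\mathcal G$, that is, a nonnegative flow with equal inflow and outflow at every node.

**Step 3.** We show that $n_{ii}>0$ for every $i$. Suppose that $n_{ii}=0$ for some $i$.

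**Case 1: no twins.** By (10), each row of $(n_{iv})$ has a single nonzero entry. The matrix is therefore $K$ times a permutation matrix, and the permutation moves $i$.

**Case 2: disjoint cycles.** A circulation is a sum of flows around simple cycles. Only one cycle can pass through $i$, so that cycle carries flow $K$.

In both cases, $\mathcal G$ has a simple cycle with $n_{uv}=K$ on each of its edges $u\to v$. For such an edge, (6) shows that row block $u$ of $W'$ equals $Q$ times row block $v$ of $WT$, for a permutation matrix $Q$. Reading off column blocks $u$ and $v$ gives

$$\mathrm{Id}=-QB_{vu}T_{uu},\qquad -B'_{uv}=QT_{vv}.$$

Thus $B_{vu}$ is invertible and $B'_{uv}=T_{uu}^{-1}B_{vu}^{-1}T_{vv}$. The reversed cycle lies in $\mathcal G'$, and its loop product is similar to the inverse of the original loop product. The two cannot both have spectral radius less than one, which contradicts Assumption 5.

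Hence $n_{ii}>0$ for all $i$, and (10) gives $\mathcal G'=\mathcal G$. If there are no twins, then $n_{ii}=K$, so $P$ is block diagonal. The diagonal blocks of $WT=PW'$ give $P=T$. By (6), $B'=T^{-1}BT$ and $C'=CT$. ∎

## D Proof of Theorem 2.3

Almost every $(B,\Phi)$ gives a regular model. If $m/K>\theta(\mathcal G)$, the design resolves $\mathcal G$ and Theorem 2.2(ii) applies.

Suppose that $m/K\le\theta(\mathcal G)$. Then there are nodes $j\ne\ell$ with $j\in I_\ell$. Since neighbourhoods are not nested, we can choose $v\in N[j]\setminus N[\ell]$. Let $\mathcal G'$ be $\mathcal G$ with the edge $\ell\to v$ added.

For every $i$ we have $N'[I_i]=N[I_i]$, because $\ell\in I_i$ implies $j\in I_\ell\subseteq I_i$. Thus $c'\ge c$ everywhere, with equality at each $I_i$. Among the sets containing $i$, the set $I_i$ therefore minimizes $c'$, and every minimizer of $c'$ minimizes $c$. Hence $I'_i=I_i$, and the graphs are cut-equivalent with $\pi$ the identity.

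By Step 3 of Section B, for almost every $(B,\Phi)$ the good points are dense among the real points of (8). Since $\mathcal G\subseteq\mathcal G'$, the matrix $\binom WC$ is itself a real point of (8). So there are equivalent regular models with graph $\mathcal G'$ and with $B'$ arbitrarily close to $B$. Their loop products are close to the original ones, or close to zero for cycles through the new edge. Their loops are therefore stable, and the model is not causally identifiable. ∎

## E Proof of Proposition 3.1

Let $\ell\in I$ with $|I|\ge2$, and put $b=|\partial I|$ and $u=p-|N[I]|$. Then $|I|-1=p-1-b-u$.

**Part (i).** If $u>0$, deleting $\partial I$ leaves no path from $I$ to the other remaining nodes. So $b\ge d$, and the ratio in (3) is at most zero. If $u=0$, the ratio is $(d-b)/(p-1-b)\le d/(p-1)$, with equality for $I=[p]$.

**Part (ii).** From each child of $\ell$, follow directed edges until the path has $K+1$ nodes or reaches a sink. Since there are no short cycles, these $d_\ell$ paths are simple, pairwise disjoint and avoid $\ell$.

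Each node of $\partial I$ contributes $K$ to $c(I)$, and each node $j\in I$ contributes $m_j$. A path that is not contained in $I$ meets $\partial I$. A path contained in $I$ has $K+1$ nodes or ends at a sink. So every path contributes at least $K$, and it contributes more if it contains a member of $I$ that is not a sink.

Consequently $c(I)\ge Kd_\ell+m_\ell=c(\{\ell\})$. Equality forces every member of $I\setminus\{\ell\}$ to lie on one of the paths and to be a sink. Hence the design resolves $\mathcal G$.

**Part (iii).** Put $\lambda=pq$ and $\Delta=\max_\ell d_\ell$. With probability tending to one, the following events all hold.

1. All in-degrees and out-degrees are $(1+o(1))\lambda$, and in particular lie in $[0.9\lambda,1.1\lambda]$.
2. Any two nodes have at least $1.5\lambda$ distinct children between them, and at least $1.5\lambda$ distinct parents.
3. There is no partition $[p]=I\cup D\cup O$ with $|D|\le1.1\lambda$, $\min(|I|,|O|)>0.1\lambda$ and no edge from $I$ to $O$.

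The first two follow from Chernoff's inequality and a union bound. For the third, fix $k=\min(|I|,|O|)>0.1\lambda$. There are at most $2p^k(p+1)^{1.1\lambda}\le2(p+1)^{12k}$ such partitions. The larger of $I$ and $O$ has at least $0.4p$ nodes, so each partition lacks an edge from $I$ to $O$ with probability at most $e^{-0.4k\lambda}$. The resulting sum over $k$ tends to zero because $\lambda/\log p\to\infty$.

Events 1 and 2 exclude twins. Since $I=[p]$ attains the ratio $\Delta/(p-1)$ in (3), it remains to show that no ratio is larger. This is clear if $b\ge\Delta$. If $b<\Delta$, it suffices to prove

$$\Delta(b+u)\le b(p-1). \tag{11}$$

For $u=0$, this follows from $\Delta\le p-1$. Let $u>0$. Event 2 gives $|I|\ge1.5\lambda-b>0.1\lambda$, so event 3 gives $u\le0.1\lambda$. A node outside $N[I]$ has at least $0.9\lambda$ parents, none of them in $I$, so $b\ge0.8\lambda\ge u$. Therefore $\Delta(b+u)\le2b\Delta\le0.22\,bp\le b(p-1)$, which is (11). ∎
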